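# A Short Regret Proof for Hierarchical Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multi-armed bandit whose arms form $C$ clusters, with unimodal mean rewards inside each cluster. Zhao, Zhang and Li (2022) introduced the HUUCB algorithm for this problem and stated the regret bound $O\big(\frac{D_H}{D_L}\sqrt{CT\log T}\big)$. We give a short, self-contained proof of this bound. First, we bound the rewards collected by golden search in the optimal cluster. Second, we read off the realized regret of every cluster from its index at the last round in which it is selected. No assumption or concentration estimate is needed for any suboptimal cluster. Our statement makes explicit an absolute constant in the exploration bonus and a condition on the initialization, which holds for all large $T$. We show that the regret can be linear if either one is omitted.

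## 1. Introduction

### 1.1 Motivation

HUUCB runs a golden-section search, called SGSD, inside each cluster, and chooses among the clusters with an upper confidence bound (UCB). The analysis in (Zhao et al., 2022, Appendix D) has three parts: a stage-by-stage regret theorem for SGSD, two-sided confidence intervals for the peak of every cluster, and a summation of their widths over time. Regret between clusters and regret within clusters are treated separately.

Most of this can be avoided. A cluster's index is computed from the rewards it has actually collected. A lower bound on the index is therefore already an upper bound on the cluster's realized regret, and we never need to know the peak of a suboptimal cluster.

### 1.2 Related work

#### 1.2.1 Hierarchical bandit

The algorithm and the bound are due to Zhao et al. (2022, Theorem 1). Zhao et al. (2026) studied Thompson sampling for clustered unimodal arms. However, they assume that the optimal cluster dominates the others, and they do not analyze HUUCB.

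Choosing a cluster is a case of choosing among base learners. The closest argument to ours is that of Abbasi-Yadkori et al. (2020, Theorem 2.1). We take from it the idea of bounding each learner's realized regret at its last selection, using optimism of the best learner alone. They use a different selection rule, and their bound is linear in $C$. The last selection also appears in textbook analyses of UCB, together with confidence intervals for all arms (Slivkins, 2019, Section 1.3.3).

Cutkosky et al. (2020) obtained square-root dependence on the number of learners with only one well-behaved learner. Their algorithm adds an elimination test to UCB, and their proof uses concentration for every learner. Arora et al. (2021) applied UCB to medians of several copies of each learner, at the cost of an extra logarithm. All three of these combination results take the guarantee of the base learner as a hypothesis.

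#### 1.2.2 Unimodal bandit

Golden-section search is due to Kiefer (1953). Yu and Mannor (2011) adapted it to noisy rewards, and Bubeck and Cesa-Bianchi (2012, Section 6.3) give an exposition. Our proof that the search keeps the peak is their standard comparison argument. The gap-independent bound for SGSD in (Zhao et al., 2022, Theorem 2) holds in expectation at the final horizon and has $\log T$ outside the square root. HUUCB needs a high-probability bound at all times, with the logarithm inside the root, and we prove this directly.

### 1.3 Main Contributions

1. We prove the HUUCB bound with explicit constants (Theorem 1). The proof consists of a one-sided estimate for a single cluster (Lemma 3) and a deterministic rearrangement of the index. The only outside result used is the Azuma–Hoeffding inequality.
2. We need unimodality only in a cluster that contains an optimal arm.
3. We show that the original statement is false if its bonus constant is taken literally to be $1$. We also show that pulling every arm at the start rules out a bound that is uniform in the cluster size (Proposition 2).

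## 2. Hierarchical Unimodal Bandits: Problem Setup

There are $C$ clusters of $B\ge2$ arms each. At round $t$ the learner pulls an arm $j_t$ and receives a fresh independent sample $r_t\in[0,1]$ from that arm's distribution, whose mean is $\mu_{j_t}$. Let $\mu^*$ be the largest mean and let $R(T)=\sum_{t\le T}(\mu^*-\mu_{j_t})$. By the tower rule,

$$E[R(T)]=E\Big[\sum_{t=1}^T(\mu^*-r_t)\Big].\tag{1}$$

Inside a cluster we label the arms $0,\dots,K$, where $K=B-1$. The learner knows $T$ and constants $0<D_L\le D_H$.

**Assumption 1** *The means $\mu_0,\dots,\mu_K$ of the cluster increase up to a unique peak $j^*$ and decrease after it, and $D_L\le|\mu_{j+1}-\mu_j|\le D_H$ for $0\le j<K$.*

Logarithms are natural. We write

$$\kappa=D_H/D_L\ge1,\qquad L=\log(8T)>2,\qquad \phi=(1+\sqrt5)/2 .$$

## 3. Hierarchical Unimodal UCB Algorithm

Let $M_i(t)$ and $\hat\nu_i(t)$ be the number and the average of the rewards obtained from cluster $i$ before round $t$. We display two parameters of HUUCB: the bonus constant $\lambda$, and the number $b\in\{1,\dots,B\}$ of initial pulls per cluster.

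> **Algorithm 1** HUUCB (Zhao et al., 2022)
>
> 1. Pull $b$ arms of each cluster once each. Give each cluster $i$ a fresh copy $\mathcal A_i$ of SGSD (Algorithm 2, Appendix A).
> 2. At each round $t>Cb$, select a cluster $i_t$ maximizing
> $$U_i(t)=\hat\nu_i(t)+\beta\sqrt{\frac{\log t}{M_i(t)}},\qquad \beta=\sqrt2+\lambda\kappa,\tag{2}$$
> and advance $\mathcal A_{i_t}$ by one pull.

**Theorem 1** *Suppose that a cluster containing an optimal arm satisfies Assumption 1. If $\lambda\ge100$ and $b\le\kappa^2L$, then*

$$E[R(T)]\le(\lambda+6)\,\frac{D_H}{D_L}\sqrt{CT\log(8T)}.\tag{3}$$

*In particular, (3) holds for all sufficiently large $T$ with the original initialization $b=B$, and for all $B$ and $T$ with $b=1$.*

**Outline of the proof for Theorem 1:**

(1) With high probability, the realized regret of the first $m$ pulls of the optimal cluster is $O(\kappa\sqrt{mL})$ for every $m\le T$. After a short initial period, that cluster's index is therefore at least $\mu^*$.

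(2) Every cluster selected after that period has $U_i(t)\ge\mu^*$. This inequality says exactly that its realized regret so far is at most $\beta\sqrt{M_i(t)\log t}$. We apply it at the last selection of each cluster and add up.

Appendix B contains the full proof.

**Remark:** The pseudocode of Zhao et al. (2022) has $b=B$ and $\lambda=1$. Their bonus is derived from an $O(\cdot)$ bound for SGSD, and $\lambda$ is the constant suppressed there. Since SGSD does not use $D_H$, taking $\lambda=100$ amounts to running their algorithm with input $100D_H$, which is also a valid constant in Assumption 1. Inequality (3) is then their bound, with the same dependence on $D_H/D_L$, $C$ and $T$, and with an absolute leading constant.

## 4. Counterexamples

We now show that neither condition in Theorem 1 can be dropped. Take two clusters with deterministic rewards: arm $j$ pays $j/K$ in cluster 1 and $0.8+0.1j/K$ in cluster 2. Both satisfy Assumption 1 with $D_H=1/K$ and $D_L=0.1/K$, so $\kappa=10$.

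**Proposition 2** *Run Algorithm 1 on this instance with $b=B$.*

*(a) If $\lambda=1$ and $B=2$, then $E[R(T)]\ge T/20-O(\log T)$.*

*(b) For any $\lambda>0$, if $B\ge12\beta^2L$, then $E[R(T)]\ge(T-B)/10$.*

**Proof** The index of cluster 2 is always at least $0.8$, and each of its pulls has regret at least $0.1$.

(a) The initialization and the first stage of SGSD take $M=2+4\lceil200\phi^8L\rceil$ pulls of cluster 1. The points sampled are symmetric about $1/2$, and a sample at $x$ is Bernoulli with mean $x$. Hence the average of these $M$ rewards is at most $1/2$ with probability at least $1/2$. On that event, whenever $M_1(t)=M$,

$$U_1(t)\le\frac12+\frac{10+\sqrt2}{\sqrt{800}\,\phi^4}<0.56 .$$

So cluster 1 is pulled at most $M$ times on that event, and $E[R(T)]\ge(T-M)/20$.

(b) After initialization, cluster 1 has average $1/2$ and index at most $1/2+\beta\sqrt{L/B}\le1/2+1/\sqrt{12}<0.8$. It is not selected again. ∎

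## 5. Conclusion

The HUUCB bound follows from a lower bound on the rewards of one cluster, because the selection rule controls the realized regret of all the others. The same argument applies when SGSD is replaced by any learner satisfying Lemma 3. We have not tried to find the smallest valid $\lambda$.

## Appendix A. Algorithm for the Single-Cluster Setting

Let $f:[0,1]\to[0,1]$ be the piecewise linear function with $f(j/K)=\mu_j$. To *sample* $x\in[j/K,(j+1)/K]$, pull arm $j+1$ with probability $Kx-j$ and arm $j$ otherwise. The reward then has mean $f(x)$. Under Assumption 1, $f$ rises to its peak at $x^*=j^*/K$ and then falls, with all slopes between $KD_L$ and $KD_H$ in absolute value.

> **Algorithm 2** SGSD (Zhao et al., 2022)
>
> Put $\epsilon_s=KD_L\phi^{-(s+3)}$, $n_s=\lceil2L/\epsilon_s^2\rceil$ and $I_1=[0,1]$. For stages $s=1,2,\dots$:
>
> 1. If $I_s$ contains at most one grid point $j/K$, stop searching and pull that arm forever (any arm if there is none).
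> 2. Write $I_s=[x_1,x_4]$, and put $x_2=x_1+\phi^{-2}|I_s|$ and $x_3=x_1+\phi^{-1}|I_s|$. Sample each of the four points $n_s$ times, in any fixed order.
> 3. If the point with the best sample mean in this stage is $x_1$ or $x_2$, set $I_{s+1}=[x_1,x_3]$. Otherwise set $I_{s+1}=[x_2,x_4]$.

The schedule $\epsilon_s$ is that of (Zhao et al., 2022, Theorem 2). We number the arms from $0$ so that $f$ is defined on all of $[0,1]$, and we round sample sizes up. Ties are broken arbitrarily. Since $\phi^{-1}+\phi^{-2}=1$, we have $|I_s|=\phi^{1-s}$, and $x_3-x_2=\phi^{-(s+2)}$ in stage $s$.

**Lemma 3** *Let $y_1,y_2,\dots$ be the rewards of SGSD on a cluster satisfying Assumption 1. With probability at least $1-1/T$,*

$$\sum_{k=1}^m(\mu_{j^*}-y_k)\le63\,\kappa\sqrt{mL}\qquad\text{for all }0\le m\le T.\tag{4}$$

## Appendix B. Proof

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If $Y_1,\dots,Y_n$ are adapted to a filtration $(\mathcal F_k)$ and each takes values in a fixed interval of length $1$, then for $u>0$,

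$$P\Big(\sum_{k=1}^n\big(E[Y_k\mid\mathcal F_{k-1}]-Y_k\big)\ge u\Big)\le e^{-2u^2/n}.\tag{5}$$

### B.1 Proof of Lemma 3

*The peak is kept.* Condition on the history before stage $s$, and suppose $x^*\in I_s$. The stage can discard $x^*$ only if $x^*>x_3$ or $x^*<x_2$. By symmetry, take $x^*>x_3$. Then $f(x_3)$ exceeds both $f(x_1)$ and $f(x_2)$ by at least $KD_L(x_3-x_2)\ge\epsilon_s$. Discarding $x^*$ requires the sample mean at $x_1$ or at $x_2$ to be at least that at $x_3$. Apply (5), with $u=n_s\epsilon_s$, to the $n_s$ samples at $x_3$ and the negatives of the $n_s$ samples at the other point. Each of the two events has probability at most $e^{-n_s\epsilon_s^2}\le e^{-2L}$. Thus $x^*$ survives the first $T$ stages, except with probability at most $2Te^{-2L}$.

*Each sampled point is nearly optimal.* Suppose that $x^*$ survives, and let $z_k$ be the point sampled at step $k\le T$. The means rise by at most $1$ and fall by at most $1$, so $KD_L\le2$. Hence $\epsilon_s<1$ and $n_s\le3L/\epsilon_s^2$ for every $s$. If step $k$ lies in stage $s$, then

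$$k\le4(n_1+\dots+n_s)\le\frac{12L}{(1-\phi^{-2})\,\epsilon_s^2}\le\frac{20L}{\epsilon_s^2}.$$

Both $z_k$ and $x^*$ lie in $I_s$, so

$$\mu_{j^*}-f(z_k)\le KD_H|I_s|=\phi^4\kappa\,\epsilon_s\le\phi^4\kappa\sqrt{20L/k}\le31\,\kappa\sqrt{L/k}.\tag{6}$$

If instead the search has stopped, then $z_k=x^*$ and the left side of (6) is zero.

*The noise is small.* By (5) and a union bound, $\sum_{k\le m}(f(z_k)-y_k)\le\sqrt{mL}$ for all $m\le T$, except with probability at most $Te^{-2L}$. Adding (6) over $k\le m$ and using $\sum_{k\le m}k^{-1/2}\le2\sqrt m$ gives (4). The total failure probability is at most $3Te^{-2L}\le1/T$. ∎

### B.2 Proof of Theorem 1

Let cluster 1 be the cluster in the hypothesis. The copy $\mathcal A_1$ sees only its own rewards, so we may draw its whole run in advance and reveal one step whenever it is advanced. Let $\mathcal E$ be the event that (4) holds for this run, so that $P(\mathcal E^c)\le1/T$. We argue deterministically on $\mathcal E$.

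The realized regret of cluster $i$ before round $t$ is $G_i(t)=M_i(t)\big(\mu^*-\hat\nu_i(t)\big)$. By (2),

$$U_i(t)\ge\mu^*\iff G_i(t)\le\beta\sqrt{M_i(t)\log t}.\tag{7}$$

*The optimal cluster.* Let $\tau=\max\{Cb,\sqrt{8T}\}$ and consider $\tau<t\le T$, so that $L\le2\log t$. The initial pulls contribute at most $b\le\sqrt{bM_1(t)}\le\kappa\sqrt{M_1(t)L}$ to $G_1(t)$. Together with (4), this gives

$$G_1(t)\le64\,\kappa\sqrt{M_1(t)L}\le\beta\sqrt{M_1(t)\log t},$$

since $64\sqrt2<100$. By (7) and the selection rule, $U_{i_t}(t)\ge U_1(t)\ge\mu^*$.

*All clusters.* Let $T_i$ be the total number of pulls of cluster $i$. If its last pull occurs after time $\tau$, apply (7) at that round. The last pull itself adds at most $1$, so the total realized regret of the cluster is at most

$$\beta\sqrt{T_iL}+1\le(\beta+1)\sqrt{T_iL}.$$

The remaining clusters together receive at most

$$\min\{\tau,T\}\le\max\{\sqrt{CbT},\sqrt{8T}\}\le2\kappa\sqrt{CTL}$$

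pulls, each with realized regret at most $1$. By Cauchy–Schwarz, $\sum_i\sqrt{T_i}\le\sqrt{CT}$. Therefore, on $\mathcal E$,

$$\sum_{t=1}^T(\mu^*-r_t)\le(\beta+1+2\kappa)\sqrt{CTL}.$$

On $\mathcal E^c$ this sum is at most $T$. By (1),

$$E[R(T)]\le(\beta+1+2\kappa)\sqrt{CTL}+1\le(\lambda+6)\,\kappa\sqrt{CTL}.\qquad∎$$
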